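\documentclass[conference,letterpaper]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Active Hypothesis Testing: The Second-Order Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-horizon active hypothesis testing with an inconclusive decision is studied. An agent performs $N$ adaptively chosen experiments, must name the true hypothesis with probability at least $1-\epsilon_N$, and seeks the smallest probability $\gamma_N^*$ of naming a false one. Kartik, Nayyar and Mitra showed that $-\log\gamma_N^*=ND^*+o(N)$. Here the square-root term of this expansion is determined for every finite model with distinguishable hypotheses and finite $D^*$. When $\epsilon_N$ vanishes subexponentially, the term is $-\sqrt{2NV^*\log(1/\epsilon_N)}$, where $V^*$ is a single-letter max-min variance over the optimal strategies of Chernoff's game. When $\epsilon_N$ is constant, the coefficient of $\sqrt N$ is given by a quantile in a Gaussian allocation problem. Neither symmetry of the model nor uniqueness of the optimal strategies is assumed. Consequences for the design of experiment selection strategies are discussed.
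\end{abstract}

\section{Introduction}
An agent that has to identify an unknown hypothesis can often choose how its data are collected, and can base each choice on what it has already seen. This is the setting of \emph{active} hypothesis testing. Strategies for it are usually compared through their error exponents. Exponents of the Chernoff-Stein type depend only on the average rate at which evidence accumulates. They do not see the fluctuations of the evidence, which the agent can also control.

We study the formulation of Kartik, Nayyar and Mitra \cite{knm19}. The number $N$ of experiments is fixed, the agent may abstain, and the true hypothesis must be declared with probability at least $1-\epsilon_N$. Their main theorem states that the least misclassification probability $\gamma_N^*$ decays with exponent $D^*=\min_iD^*(i)$, where $D^*(i)$ is the value of a zero-sum game between experiments and alternatives to $i$. This exponent does not involve $\epsilon_N$. Thus a designer who wants, for example, an inspection system to abstain less often cannot learn from it what the change will cost.

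Our contribution is to determine this cost. If $\epsilon_N\to0$ and $\log(1/\epsilon_N)=o(N)$, which includes every sequence allowed in \cite{knm19}, we prove that
\begin{equation}\label{eq:intro}
-\log\gamma_N^*=ND^*-\big(\sqrt{2V^*}+o(1)\big)\sqrt{N\log(1/\epsilon_N)}.
\end{equation}
The constant $V^*$ comes from a second max-min problem, in which both players are confined to their optimal strategies in the first game and the payoff is a variance. We obtain \eqref{eq:intro} from lower and upper bounds that are uniform in $N$ and $\epsilon_N$. We also find the $\sqrt N$ term for constant $\epsilon_N$. The results need neither the bounded log-likelihood ratios assumed in \cite{knm19} nor the condition there that every experiment separates every pair of hypotheses.

Sections \ref{priorwork} and \ref{notation} cover related work and notation. The problem is set up in Section \ref{formulation}. The theorems appear in Section \ref{main} and are proved in Section \ref{proofsec}. Section \ref{discussion} works out what they imply for strategy design, and Section \ref{conc} concludes.

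\subsection{Prior Work}\label{priorwork}
The game defining $D^*(i)$ is due to Chernoff \cite{chernoff}, and first-order results for several active formulations are given in \cite{nav,nj,hayashi}. For the present problem, the arguments of \cite{knm19} place $-\log\gamma_N^*$ between $ND^*-O(\sqrt{N\log(1/\epsilon_N)})$ and $ND^*+O(1)$. The journal version \cite{knm22} obtains the same exponent for all subexponentially vanishing $\epsilon_N$ and attains it with deterministic strategies. The closest result to ours is \cite{knm20}, which finds the second-order term for verifying that none of several statistically identical components is anomalous. In that model the optimally weighted log-likelihood ratio is an i.i.d.\ sum under every strategy. For constant $\epsilon_N$ this yields a logarithmic remainder, which is finer than ours. We use the same weighted sum in our converse, but in general its law depends on the strategy and the optimal weights are not unique. For a single experiment, second-order results go back to Strassen \cite{strassen}. See \cite{sason} for moderate deviations and \cite{hm} for several alternatives.

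In the \emph{sequential} setting, corrections to the expected stopping time were studied by Keener \cite{keener}, Lalley and Lorden \cite{ll}, and recently Peng and Cheng \cite{pc}. From \cite{keener,pc} we take the idea of pricing a fluctuation by linear programming duality and removing it in a short final phase. Those works concern an expectation, whereas our constraint concerns a tail probability. In channel coding with feedback, Wagner, Shende and Altu\u{g} \cite{wsa} showed that switching between inputs of equal mean information and unequal variance affects the second-order term. Like them, we use a Brownian embedding for a converse. Our achievability proof develops the exponential weighting of alternatives in \cite{knm22}. The new step is to weight a finite set of \emph{mixtures} of alternatives, chosen with the help of a covering theorem of Hoffman \cite{hoffman69}.

\subsection{Notation}\label{notation}
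Logarithms are natural, $D(p\|q)$ is the Kullback-Leibler divergence, and $Q$ is the standard Gaussian tail function. The set of distributions on a finite set $\cU$ is $\Delta\cU$, and $Y_{1:n}=(Y_1,\dots,Y_n)$. We write $\Py_i^g$ for probability under hypothesis $i$ and strategy $g$, omitting indices that are clear. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, $|\cdot|$ is the Euclidean norm of a vector, and $\dist$ is $\ell_1$ distance. Constants depend only on the model and the prior unless stated otherwise. The constant $K$ may change from line to line.

\section{Problem Formulation}\label{formulation}
The true hypothesis $H$ lies in $\cH=\{1,\dots,M\}$, $M\ge2$, and has a prior $\rho_1$ with positive entries. The sets $\cU$ of experiments and $\mathcal Y$ of observations are finite. At time $n\le N$ the agent knows $I_n=(U_{1:n-1},Y_{1:n-1})$ and draws $U_n\sim g_n(I_n)$. Given $H=i$, $U_n=u$ and the past, $Y_n$ has law $p_i^u$. We call $g=(g_n)$ the \emph{experiment selection strategy}. Finally, an \emph{inference strategy} $f$ outputs $\hat H_N=f(I_{N+1})\in\cH\cup\{\varnothing\}$, where $\varnothing$ means abstention.

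\begin{definition}
The error probabilities of the pair $(f,g)$ are
\[
\psi_N(i):=\Py[\hat H_N\ne i\mid H=i],\qquad
\phi_N(i):=\Py[\hat H_N=i\mid H\ne i],
\]
and its \emph{misclassification probability} is $\gamma_N:=\sum_i(1-\rho_1(i))\phi_N(i)$.
\end{definition}

For $0<\epsilon_N<1$, the problem posed in \cite{knm19} is
\begin{equation}\tag{P1}\label{opt1}
\min_{f,g}\ \gamma_N\qquad\text{subject to}\qquad\psi_N(i)\le\epsilon_N\quad\forall i\in\cH.
\end{equation}
Its value is $\gamma_N^*$, taken to be $\infty$ if no pair is feasible.

\section{Main Results}\label{main}
We make one assumption on the model. Without it, \eqref{opt1} is infeasible whenever $\epsilon_N<1/2$.

\begin{assumption}\label{ident}
For all $i\ne j$ there is an experiment $u$ with $p_i^u\ne p_j^u$.
\end{assumption}

Let $\tH_i$ consist of those $j\ne i$ with $D(p_i^u\|p_j^u)<\infty$ for all $u$, and let $\cH_0:=\{i:\tH_i\ne\emptyset\}$. In the setting of \cite{knm19}, $\tH_i=\cH\setminus\{i\}$ and $\cH_0=\cH$. We take $\cH_0$ to be nonempty, since otherwise the strategy of Section \ref{proof2} never misclassifies. For $i\in\cH_0$, put
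\[
D^*(i):=\max_{\alpha\in\Delta\cU}\min_{j\in\tH_i}\sum_u\alpha(u)D(p_i^u\|p_j^u)
=\min_{\beta\in\Delta\tH_i}\max_{u\in\cU}\sum_j\beta(j)D(p_i^u\|p_j^u).
\]
The maximizers $\alpha$ form a polytope $\cA_i$ and the minimizers $\beta$ form a polytope $\cB_i$. Let $\lambda^i(u,y)$ be the vector with entries $\log(p_i^u(y)/p_j^u(y))$, $j\in\tH_i$. Let $\Sigma_i^u$ be the covariance matrix of $\lambda^i(u,Y)$ for $Y\sim p_i^u$, and write $\Sigma_i(\tau):=\sum_u\tau(u)\Sigma_i^u$ for $\tau\in\R_+^{\cU}$.

\begin{definition}[\emph{Dispersion}]
The dispersion of $i\in\cH_0$ is
\begin{equation}\label{eq:V}
V^*(i):=\max_{\beta\in\cB_i}\ \min_{\alpha\in\cA_i}\ \beta^\top\Sigma_i(\alpha)\beta.
\end{equation}
We set $D^*:=\min_{i\in\cH_0}D^*(i)$, $\cH^*:=\{i\in\cH_0:D^*(i)=D^*\}$ and $V^*:=\max_{i\in\cH^*}V^*(i)$.
\end{definition}

Throughout, $L:=\log(1/\epsilon_N)$. The remainder terms are
\[
R_N:=\sqrt{N/L}\,\log L+L,\qquad
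R_N(i):=\begin{cases}R_N&\text{if }V^*(i)>0,\\ N^{1/4}L^{3/4}&\text{if }V^*(i)=0.\end{cases}
\]

\begin{theorem}[Lower bound]\label{lbthm}
There is a constant $K_1$ such that, for all $N\ge1$ and $L\ge2$,
\[
\gamma_N^*\ge\sum_{i\in\cH_0}(1-\rho_1(i))\exp\Big(-ND^*(i)+\sqrt{2NV^*(i)L}-K_1R_N\Big).
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{ubthm}
There is a constant $K_2\ge1$ such that, whenever $2\le L\le N/K_2$,
\[
\gamma_N^*\le\sum_{i\in\cH_0}(1-\rho_1(i))\exp\Big(-ND^*(i)+\sqrt{2NV^*(i)L}+K_2R_N(i)\Big).
\]
\end{theorem}

For any $\delta>0$ we have $\sqrt{NL}\le\delta N+L/\delta$ and $N^{1/4}L^{3/4}\le\delta\sqrt{NL}+L/\delta$. These inequalities absorb the summands with $D^*(i)>D^*$ and those with $V^*(i)=0<V^*$. Hence, if $V^*>0$, then uniformly over $2\le L\le N/K_2$,
\begin{equation}\label{eq:main}
-\log\gamma_N^*=ND^*-\sqrt{2NV^*L}+O\Big(\sqrt{N/L}\,\log L+L\Big).
\end{equation}
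If $V^*=0$, the same holds with $N^{1/4}L^{3/4}$ added to the remainder. Both remainders are $o(\sqrt{NL})$ when $L\to\infty$ and $L=o(N)$, which gives \eqref{eq:intro}.

For constant $\epsilon_N$, the answer involves an agent that divides one unit of time among the experiments while observing Gaussian noise. Only its total allocation is constrained.

\begin{definition}[\emph{Gaussian design}]\label{def:design}
A Gaussian design for $i\in\cH_0$ is a random sequence $(\tau_1,G_1,\dots,\tau_k,G_k)$, of any fixed finite length, such that $\tau_l\in\R_+^{\cU}$, $\sum_l\tau_l\in\cA_i$ almost surely, and $G_l$ has law $\mathcal N(0,\Sigma_i(\tau_l))$ given $(\tau_{1:l},G_{1:l-1})$. Its output is $G:=\sum_lG_l$. Define
\[
h_i(w):=\max_{\beta\in\cB_i}\beta\cdot w,\qquad
F_i(x):=\sup_{\text{designs}}\Py[h_i(G)\le x],\qquad
q_i(\epsilon):=\inf\{x:F_i(x)\ge1-\epsilon\}.
\]
\end{definition}

\begin{theorem}[Constant error level]\label{fixthm}
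If $\epsilon_N=\epsilon\in(0,1)$ for all $N$, then
\[
-\log\gamma_N^*=ND^*-\sqrt N\max_{i\in\cH^*}q_i(\epsilon)+o(\sqrt N).
\]
If $\cA_i=\{\alpha\}$, then $q_i(\epsilon)$ is the $(1-\epsilon)$-quantile of $h_i(G)$ for $G\sim\mathcal N(0,\Sigma_i(\alpha))$. If $\cB_i$ is also a singleton, then $q_i(\epsilon)=\sqrt{V^*(i)}\,Q^{-1}(\epsilon)$.
\end{theorem}

\begin{remark}
Both parts of the remainder in \eqref{eq:main} already occur with two hypotheses and one experiment. The first is needed by Theorem \ref{fixthm}, because $\sqrt{2L}-Q^{-1}(e^{-L})\sim(\log L)/\sqrt{8L}$. The second appears for $L=rN$ as the term linear in $r$ of Hoeffding's exponent \cite{hoeffding}.
\end{remark}

\section{Proof of Main Results}\label{proofsec}

\subsection{Supporting Lemmas}
In this subsection and the next, we fix $i\in\cH_0$, work under $\Py_i$, and drop the index $i$ from $\cA,\cB,\Sigma,h,F,q$. Let $m:=|\tH_i|$ and $V:=V^*(i)$. Define
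\[
X_n:=D^*(i)\mathbf 1-\lambda^i(U_n,Y_n),\qquad S_n:=\sum_{t\le n}X_t,\qquad\Gamma_n:=\max_jS_n(j).
\]
The \emph{shortfall} $\Gamma_n$ is the amount by which the smallest log-likelihood ratio lags behind $nD^*(i)$. Choose $b\ge1$ with $\|X_n\|_\infty\le b$ almost surely under every strategy. Let $a_u$ be the mean of $X_n$ under experiment $u$, and let $a(\alpha):=\sum_u\alpha(u)a_u$. Then
\[
\cA=\{\alpha\in\Delta\cU:a(\alpha)\le0\},\qquad
\cB=\{\beta\in\Delta\tH_i:\beta\cdot a_u\ge0\ \forall u\}.
\]
In particular,
\begin{equation}\label{eq:slack}
\beta\cdot a_u=0\quad\text{whenever }\beta\in\cB\text{ and }\alpha(u)>0\text{ for some }\alpha\in\cA.
\end{equation}
The process $W_n:=\sum_{t\le n}(X_t-a_{U_t})$ is a martingale. By Azuma's inequality and a union bound, there is a constant $c_0$ such that, for $L\ge2$,
\begin{equation}\label{eq:azuma}
\Py\big[\|W_N\|_\infty>c_0\sqrt{NL}\big]\le e^{-L}/4.
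\end{equation}
The same bound holds for any $\R^m$-valued martingale that starts at zero and takes at most $N$ steps of sup-norm at most $2b$.

\begin{lemma}\label{lp}
There is a constant $\kappa>0$ such that
\begin{equation}\label{eq:dual}
\dist(\beta,\cB)\le-\kappa\min_u\beta\cdot a_u\qquad\text{for all }\beta\in\Delta\tH_i,
\end{equation}
and such that, under any strategy, the empirical distribution $\hat\alpha$ of $U_{1:N}$ satisfies
\begin{equation}\label{eq:freq}
N\dist(\hat\alpha,\cA)\le\kappa\,(\Gamma_N+\|W_N\|_\infty).
\end{equation}
Moreover, $\Gamma_N\ge h(W_N)$.
\end{lemma}
\begin{proof}
Hoffman's error bound \cite{hoffman52} states that the distance from a point to the solution set of a fixed, feasible, finite system of linear inequalities is at most a constant times the largest violation at that point. By the definition of $D^*(i)$, both $-\min_u\beta\cdot a_u$ and $\max_ja(\hat\alpha)_j$ are nonnegative, so they are the largest violations for $\cB$ and $\cA$. This gives \eqref{eq:dual}, and it gives \eqref{eq:freq} because $Na(\hat\alpha)=S_N-W_N$. Finally, $\Gamma_N\ge\beta\cdot S_N\ge\beta\cdot W_N$ for every $\beta\in\cB$.
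\end{proof}

\begin{lemma}[\emph{Correction phase}]\label{correct}
Suppose that after $n$ experiments the agent knows a vector $w\ge S_n$ with $\kappa\|w\|_\infty\le r$, where $r$ is a positive integer. Then it can select the next $r$ experiments so that, for all $s>0$,
\[
\E\big[e^{s\Gamma_{n+r}}\mid\text{the past at time }n\big]\le m\exp\big(sh(w)+rs^2b^2/2\big).
\]
\end{lemma}
\begin{proof}
For $\beta\in\Delta\tH_i$ we have $\beta\cdot w\le h(w)+\|w\|_\infty\dist(\beta,\cB)$. By the minimax theorem and \eqref{eq:dual},
\[
\min_{\alpha\in\Delta\cU}\max_j\,(w+ra(\alpha))_j
=\max_{\beta\in\Delta\tH_i}\Big[\beta\cdot w+r\min_u\beta\cdot a_u\Big]\le h(w).
\]
Draw the $r$ experiments independently from a minimizer $\alpha$. Then $S_{n+r}(j)\le h(w)+\sum_{t=n+1}^{n+r}(X_t(j)-a(\alpha)_j)$ for every $j$. The summands are conditionally independent and centered, and each has range at most $2b$. Apply Hoeffding's lemma and sum over $j$.
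\end{proof}

In \eqref{eq:V}, $\alpha$ is chosen with knowledge of $\beta$, whereas the agent has to guard against all $\beta$ at once. The next lemma will let it keep track of finitely many $\beta$ in such a way that, at any time, those that matter have a common good response.

\begin{lemma}\label{cover}
Let the polytope $\cB$ be the union of closed convex sets $\cC_1,\dots,\cC_k$. There are a finite set $\cK\subset\cB$, containing the vertices of $\cB$, and a function $c:\cK\to[0,\infty)$ such that, for every $x\in\R^m$, the set
\[
\cK(x):=\Big\{\beta\in\cK:\ \beta\cdot x-c(\beta)\ge\max_{\beta'\in\cK}[\beta'\cdot x-c(\beta')]-1\Big\}
\]
is contained in a single $\cC_l$.
\end{lemma}
\begin{proof}
Discard any empty $\cC_l$. We first show that $\cB$ is covered by polytopes $\mathcal P_l\subset\cC_l$. This is Hoffman's covering theorem \cite{hoffman69}, and we include a proof. Let $\mathcal S$ consist of the sets $\cC_l$ and the nonempty faces of $\cB$, including $\cB$. Call two points of $\cB$ equivalent if they lie in the same members of $\mathcal S$. Let $\mathcal Z$ contain one point of each of the finitely many classes, and let $\mathcal P_l$ be the convex hull of $\mathcal Z\cap\cC_l$. For $\beta\in\cB$, define
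\[
\chi_z(\beta):=\prod_{\cC\in\mathcal S:\,z\notin\cC}\dist(\beta,\cC),\qquad
\Phi(\beta):=\frac{\sum_{z\in\mathcal Z}\chi_z(\beta)\,z}{\sum_{z\in\mathcal Z}\chi_z(\beta)}.
\]
The representative of $\beta$ has positive weight, so $\Phi$ is well defined and continuous. If $\beta\in\cC\in\mathcal S$, only points $z\in\cC$ have positive weight. Thus $\Phi$ maps $\cC_l$ into $\mathcal P_l$ and each face into itself.

Given $y\in\cB$, Brouwer's theorem provides a point $\beta$ that equals the Euclidean projection of $\beta+v$ onto $\cB$, where $v=y-\Phi(\beta)$. Then $\beta$ lies in the face of $\cB$ on which the inner product with $v$ is largest, and so does $\Phi(\beta)$. Hence $|v|^2=v\cdot(y-\Phi(\beta))\le0$. So $\Phi$ is onto, and the $\mathcal P_l$ cover $\cB$.

Now let $\zeta(\beta):=\sum_l\dist(\beta,\mathcal P_l)$. Each summand is convex and piecewise affine, being an $\ell_1$ distance to a polytope. Split $\cB$ into finitely many polytopes on which $\zeta$ is affine, and let $\cK$ consist of all their vertices. For all $x$ and $t$, the maximum of $\beta\cdot x-t\zeta(\beta)$ over $\cB$ is then attained in $\cK$.

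Suppose $\mathcal T\subset\cK$ is contained in no $\cC_l$. Its barycenter $\bar\beta$ lies in some $\mathcal P_l$. The $l$-th summand of $\zeta$ vanishes at $\bar\beta$ and is positive somewhere on $\mathcal T$. By Jensen's inequality for the other summands, the average of $\zeta$ over $\mathcal T$ is $\zeta(\bar\beta)+\delta_{\mathcal T}$ with $\delta_{\mathcal T}>0$. Choose $t>0$ such that $t\delta_{\mathcal T}>1$ for all such $\mathcal T$, and set $c:=t\zeta$. For every $x$, the average of $\beta\cdot x-c(\beta)$ over $\mathcal T$ is
\[
\bar\beta\cdot x-t\zeta(\bar\beta)-t\delta_{\mathcal T}<\max_{\beta\in\cK}[\beta\cdot x-c(\beta)]-1.
\]
Therefore $\cK(x)\ne\mathcal T$.
\end{proof}

\begin{lemma}\label{strict}
For $\epsilon\in(0,1)$, the number $q(\epsilon)$ is finite. Further, $F(x)<1-\epsilon$ for $x<q(\epsilon)$ and $F(x)>1-\epsilon$ for $x>q(\epsilon)$.
\end{lemma}
\begin{proof}
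We have $\operatorname{tr}\Sigma(\tau)\le mb^2\|\tau\|_1$, so $\E|G|^2\le mb^2$ for every design. Since $h$ is $1$-Lipschitz and $h(0)=0$, Chebyshev's inequality shows that $q(\epsilon)$ is finite. As $F$ is nondecreasing, it remains to prove that $F(x+\delta)>F(x)$ whenever $0<F(x)<1$ and $\delta>0$.

Let $P$ be the law of a design, $E:=\{h(G)\le x\}$ and $p:=P(E)$. For $0<\eta<1$, define $P'$ by $dP'/dP=1+\eta(1_E-p)$. Then $P'(E)=p+\eta p(1-p)$ and $D(P'\|P)\le\chi^2(P'\|P)\le\eta^2$.

We couple stage by stage, as in \cite{talagrand}. Having generated stages $1,\dots,l-1$, draw $\tau_l$ from its conditional law under $P'$ given $(\tau_{1:l-1},G'_{1:l-1})$. Let $\nu_l$ be the conditional law under $P'$ of the next vector. Draw $(G_l',G_l)$ from a coupling of $\nu_l$ and $\mathcal N(0,\Sigma(\tau_l))$ with least mean-square difference. Such couplings can be chosen measurably \cite[Cor.~5.22]{villani}. Then $(\tau_l,G'_l)_l$ has law $P'$. The sequence $(\tau_l,G_l)_l$ is a Gaussian design, since $P'\ll P$ preserves the constraint on $\sum_l\tau_l$.

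Talagrand's inequality \cite{talagrand} states that $\nu$ and $\mathcal N(0,\Sigma)$ have a coupling with mean-square difference at most $2\|\Sigma\|_{\rm op}D(\nu\|\mathcal N(0,\Sigma))$. Stages with $\tau_l=0$ contribute nothing, and $\sum_l\|\tau_l\|_1=1$. So the Cauchy-Schwarz inequality and the chain rule for divergence give
\[
\E\Big|\sum_l(G_l-G_l')\Big|^2\le\sum_l\E\frac{|G_l-G_l'|^2}{\|\tau_l\|_1}
\le2mb^2\sum_l\E\,D\big(\nu_l\|\mathcal N(0,\Sigma(\tau_l))\big)\le2mb^2\eta^2.
\]
Consequently $F(x+\delta)\ge p+\eta p(1-p)-2mb^2\eta^2/\delta^2$. Let $p\to F(x)$ and take $\eta$ small.
\end{proof}

\subsection{Sub-problem: Controlling the Shortfall}
We will reduce \eqref{opt1} to the following problem, which involves only the law under hypothesis $i$:
\begin{equation}\tag{P2}\label{opt2}
\pi_N(\theta):=\min_g\ \Py_i^g[\Gamma_N>\theta].
\end{equation}
The minimum exists by compactness. In \eqref{opt2} the agent may keep private random variables in memory. Indeed, taking $g_n(I_n)$ to be the conditional law of $U_n$ given $I_n$ reproduces the law of $I_{N+1}$.

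\begin{lemma}\label{link}
If $\pi_N(\theta)\ge\epsilon_N+\eta$ with $\eta>0$, then every pair $(f,g)$ with $\psi_N(i)\le\epsilon_N$ satisfies
\[
\phi_N(i)\ge\eta\,e^{-ND^*(i)+\theta}\min_j\rho_1(j).
\]
\end{lemma}
\begin{proof}
The event $E:=\{\hat H_N=i,\ \Gamma_N>\theta\}$ has $\Py_i[E]\ge\eta$. For a history that is possible under $i$, the ratio of its probabilities under $j\in\tH_i$ and under $i$ is $e^{S_N(j)-ND^*(i)}$, because the factors due to $g$ cancel. Hence
\[
\sum_{j\in\tH_i}\Py_j[\hat H_N=i]\ge\E_i\Big[1_E\sum_je^{S_N(j)-ND^*(i)}\Big]\ge\eta\,e^{\theta-ND^*(i)}.
\]
The claim follows from $\phi_N(i)\ge\sum_{j\ne i}\rho_1(j)\Py_j[\hat H_N=i]$.
\end{proof}

\begin{lemma}\label{sublb}
There is a constant $K$ such that $\pi_N(\sqrt{2NVL}-KR_N)\ge2e^{-L}$ for all $N\ge1$ and $L\ge2$.
\end{lemma}
\begin{proof}
Fix $g$ and write $p(\theta):=\Py[\Gamma_N>\theta]$. Let $\beta$ attain the maximum in \eqref{eq:V}. The martingale $Z_n:=\beta\cdot W_n$ has increments bounded by $2b$, with variance $v_u:=\beta^\top\Sigma^u\beta\le b^2$ under experiment $u$. By Lemma \ref{lp}, $\Gamma_N\ge Z_N$.

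Let $d:=b\sqrt{N/L}$. Given the past at the first time that $Z_n\ge\theta+d$, the remaining increment of $Z$ is centered and has variance at most $b^2N$. By Cantelli's inequality, it exceeds $-d$ with probability at least $d^2/(d^2+b^2N)=1/(1+L)$. Thus
\begin{equation}\label{eq:cantelli}
\Py\Big[\max_{0\le n\le N}Z_n\ge\theta+d\Big]\le(1+L)\,p(\theta).
\end{equation}
In particular, $p(-d)\ge1/(1+L)\ge2e^{-L}$. For any constant $L_0$, this proves the lemma when $V=0$, when $L\le L_0$, and when $N\le L_0L$, since $\sqrt{2NVL}+d=O(R_N)$ in these cases. So assume that $V>0$ and $L_0\le L\le N/L_0$, with $L_0$ large.

We use Skorokhod's embedding \cite[Sec.~8.1]{durrett}. It states that a centered law on $[-2b,2b]$ is the law of a standard Brownian motion at its exit from an independent random subinterval of $[-2b,2b]$, and that the mean exit time equals the variance of the law. This time is at most the exit time from $[-2b,2b]$, so its second moment is at most a constant $K$.

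Realize the process on a Brownian motion $B$ as follows. At step $n$, draw $U_n$ according to $g$, embed the increment of $Z$ in the next piece of $B$, and draw $Y_n$ from $p_i^{U_n}$ conditioned on that increment. By the strong Markov property, the history has the correct law. We obtain times $0=T_0\le\dots\le T_N$ with $Z_n=B(T_n)$ and
\begin{equation}\label{eq:osc}
|B(t)-Z_{n-1}|\le2b\qquad\text{for }T_{n-1}\le t\le T_n.
\end{equation}
Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, the process $\exp\big(\mu(\sum_{t\le n}v_{U_t}-T_n)-K\mu^2n/2\big)$ is a supermartingale for each $\mu>0$. Markov's inequality, optimized over $\mu$, gives a constant $c_1$ with
\[
\Py\Big[T_N<\sum_{n\le N}v_{U_n}-c_1\sqrt{NL}\Big]\le e^{-L}/2.
\]
By the choice of $\beta$, we have $\sum_u\alpha(u)v_u\ge V$ for all $\alpha\in\cA$. Hence \eqref{eq:freq} gives
\[
\sum_{n\le N}v_{U_n}\ge NV-b^2\kappa(\Gamma_N+\|W_N\|_\infty).
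\]
Together with \eqref{eq:azuma}, this yields a constant $c_2$, independent of $L_0$, such that outside an event of probability at most $e^{-L}$,
\begin{equation}\label{eq:clock}
\Gamma_N\le\sqrt{2NVL}\quad\Longrightarrow\quad T_N\ge t_0:=NV-c_2\sqrt{NL}.
\end{equation}
Here $t_0>0$ if $L_0$ is large.

Set $y:=\sqrt{2L-4\log L}$ and $\theta:=y\sqrt{t_0}-2b-d$, so that $\theta\le\sqrt{2NVL}$. If $B(t_0)\ge y\sqrt{t_0}$ and $T_N\ge t_0$, then \eqref{eq:osc} shows that some $Z_n$ is at least $\theta+d$. By \eqref{eq:clock} and \eqref{eq:cantelli},
\[
Q(y)\le\Py[T_N<t_0]+(1+L)p(\theta)\le e^{-L}+(2+L)p(\theta).
\]
For $y\ge2$ we have $Q(y)\ge e^{-y^2/2}/(4y)\ge L^{3/2}e^{-L}/6$. Therefore $p(\theta)\ge2e^{-L}$ if $L_0$ is large. Finally,
\[
\theta\ge\sqrt{2NVL}\Big(1-\frac{2\log L}{L}\Big)\Big(1-\frac{c_2}{V}\sqrt{\frac LN}\Big)-2b-d\ge\sqrt{2NVL}-KR_N.\qedhere
\]
\end{proof}

\begin{lemma}\label{subub}
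There is a constant $K$ such that $\pi_N(\sqrt{2NVL}+KR_N(i))\le e^{-L}/2$ whenever $2\le L\le N/K$.
\end{lemma}
\begin{proof}
Let $r:=\lceil\kappa c_0\sqrt{NL}\rceil$ and $n:=N-r$, which is positive if $K$ is large. At each time $t\le n$, the agent draws $U_t$ from a distribution $\alpha_t\in\cA$ that depends on $I_t$ and is specified below. The martingale $\bar W_t:=\sum_{t'\le t}(X_{t'}-a(\alpha_{t'}))$ satisfies $\bar W_n\ge S_n$, and $h(\bar W_n)=h(S_n)$ by \eqref{eq:slack}. If $\|\bar W_n\|_\infty\le c_0\sqrt{NL}$, the agent finishes by applying Lemma \ref{correct} with $w=\bar W_n$. Otherwise it acts arbitrarily. By \eqref{eq:azuma} and Markov's inequality, for any $s>0$,
\[
\Py[\Gamma_N>\theta]\le e^{-L}/4+m\,e^{-s\theta+rs^2b^2/2}\,\E e^{sh(S_n)}.
\]
The right side equals $e^{-L}/2$ for
\begin{equation}\label{eq:theta}
\theta=\frac{L+\log(4m)+\log\E e^{sh(S_n)}}{s}+\frac{rsb^2}{2}.
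\end{equation}
Let $\alpha^1,\dots,\alpha^k$ be the vertices of $\cA$. The sets $\cC_l:=\{\beta\in\cB:\beta^\top\Sigma(\alpha^l)\beta\le V\}$ are closed and convex, and by \eqref{eq:V} they cover $\cB$.

Suppose first that $V>0$. Take $s:=\sqrt{2L/(NV)}$, which is at most $1$ if $K$ is large. With $\cK$ and $c$ from Lemma \ref{cover}, define
\begin{equation}\label{eq:potential}
\Psi_t:=\sum_{\beta\in\cK}L^{-c(\beta)}e^{s\beta\cdot S_t}.
\end{equation}
Call $\beta\in\cK$ \emph{leading} at time $t$ if its term in $\Psi_t$ is at least $1/L$ times the largest term. The leading points form the set $\cK(sS_t/\log L)$, so they all lie in one $\cC_l$. The agent uses $\alpha_{t+1}:=\alpha^l$.

By \eqref{eq:slack}, for each $\beta\in\cK$ the variable $\beta\cdot X_{t+1}$ has conditional mean zero and conditional variance $\beta^\top\Sigma(\alpha^l)\beta$. It is bounded by $b$, so
\[
\E[e^{s\beta\cdot X_{t+1}}\mid I_{t+1}]\le1+\tfrac12s^2\beta^\top\Sigma(\alpha^l)\beta+Ks^3.
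\]
The variance is at most $V$ for leading points and at most $b^2$ for the others. The terms of the others add up to at most $|\cK|\Psi_t/L$. Hence
\[
\E[\Psi_{t+1}\mid I_{t+1}]\le\Psi_t\big(1+\tfrac12s^2V+Ks^3+Ks^2/L\big).
\]
We have $\Psi_0\le|\cK|$. Since $\cK$ contains the vertices of $\cB$, we also have $e^{sh(S_n)}\le L^{\max c}\,\Psi_n$. Using $Ns^2=2L/V$ and $L\ge2$, we get
\[
\log\E e^{sh(S_n)}\le L+KsL+K\log L.
\]
As $2L/s=\sqrt{2NVL}$ and $rs\le KL$, the value in \eqref{eq:theta} is at most $\sqrt{2NVL}+KR_N$.

Now suppose that $V=0$. Then $\cC_l=\cB\cap\ker\Sigma(\alpha^l)$. A subspace that does not contain $\cB$ meets it in a set of relative volume zero, so some $\cC_l$ equals $\cB$. Using $\alpha_t=\alpha^l$ throughout gives $h(S_n)=0$ almost surely. With $s:=(L/N)^{1/4}$, the value in \eqref{eq:theta} is at most $KN^{1/4}L^{3/4}$.
\end{proof}

\begin{lemma}\label{limit}
For all real $x<x'$,
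\[
\limsup_{N\to\infty}\pi_N(x'\sqrt N)\le1-F(x),\qquad
\liminf_{N\to\infty}\pi_N(x\sqrt N)\ge1-F(x').
\]
\end{lemma}
\begin{proof}
Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance \cite[Thm.~6.9]{villani}. By the central limit theorem, there is therefore a function $\omega(n)=o(n)$ with the following property. For all $u$ and $n'\le n$, the sum of the centered increments $X_t-a_u$ from $n'$ uses of experiment $u$ can be coupled with a $\mathcal N(0,n'\Sigma^u)$ vector, with mean-square difference at most $\omega(n)$. Fix such couplings, and call the Gaussian vector the \emph{partner} of the sum.

\emph{First inequality.} Fix a design with $k$ stages. Let $r:=\lceil N^{2/3}\rceil$ and $n:=N-r$. In stage $l$, the agent draws $\tau_l$ from its conditional law in the design, given the values $(\tau_{1:l-1},G_{1:l-1})$ produced so far. It performs each experiment $u$ exactly $\lfloor n\tau_l(u)\rfloor$ times, and privately draws the partner of each centered sum from its conditional law given that sum. To the total of these partners it adds a fresh centered Gaussian vector with covariance $\sum_u(n\tau_l(u)-\lfloor n\tau_l(u)\rfloor)\Sigma^u$, and calls the result $\sqrt n\,G_l$. This reproduces the law of the design. At most $k|\cU|$ arbitrary experiments then bring the time to $n$.

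The vector of experiment counts is within $\ell_1$ distance $2k|\cU|$ of $n\sum_l\tau_l$, and $\sum_l\tau_l\in\cA$. Hence $S_n\le w:=W_n+2k|\cU|b\mathbf 1$. Since $k$ is fixed, $\E|w-\sqrt nG|^2=o(N)$. In particular, $\kappa\|w\|_\infty\le r$ with probability tending to one. The agent then applies Lemma \ref{correct}. Taking $s=r^{-1/2}$ there shows that $\Gamma_N\le h(w)+N^{2/5}$ with probability tending to one. Thus $\liminf_N\Py[\Gamma_N\le x'\sqrt N]\ge\Py[h(G)\le x]$. Take the supremum over designs.

\emph{Second inequality.} We turn any strategy $g$ with horizon $N$ into a design. The estimates below may depend on $x$ but are uniform in $g$. Let $\alpha^\circ$ be the average of the vertices of $\cA$. Its support $\cU_0$ contains the support of every $\alpha\in\cA$. Put $\ell:=\lceil N^{1/4}\rceil$ and $N':=N+N^{3/4}$.

Simulate $g$, generating the observations of each $u\in\cU_0$ in blocks of length $\ell$. A fresh block is drawn, together with the partner of its centered sum, whenever $g$ selects $u$ and no unused observation of $u$ remains. Other observations are drawn singly. For each new block, record a stage in which $\tau_l$ puts mass $\ell/N'$ on $u$ and $G_l$ is the partner divided by $\sqrt{N'}$.

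Stop recording when the simulation ends, or just before a stage after which the running total of the $\tau_l$ would not be dominated by any element of $\cA$. Then add a closing stage, with a fresh Gaussian vector, that brings the total into $\cA$. Pad with zero stages to length $N+1$. Each Gaussian vector is drawn afresh after its $\tau_l$ is determined, so this is a Gaussian design.

Let $E:=\{\Gamma_N\le x\sqrt N,\ \|W_N\|_\infty\le N^{2/3}\}$. On $E$, \eqref{eq:freq} gives an $\alpha\in\cA$ with $N\|\hat\alpha-\alpha\|_1\le KN^{2/3}$. For large $N$, the blocks of each $u\in\cU_0$ then have total mass at most
\[
\frac{N\alpha(u)+KN^{2/3}+\ell}{N'}\le\frac{N\alpha(u)+N^{3/4}\alpha^\circ(u)}{N'}.
\]
The right side defines an element of $\cA$, so on $E$ the recording is not stopped early. Also, on $E$, experiments outside $\cU_0$ are used at most $KN^{2/3}$ times, and the closing stage has mass at most $2N^{-1/4}$. It follows that, on $E$, the vector $W_N-\sqrt{N'}G$ is a signed sum of four terms:
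\begin{enumerate}
\item The total coupling error of the blocks. It is a sum of at most $N/\ell+|\cU|$ martingale differences, so its second moment is at most $(N/\ell+|\cU|)\,\omega(\ell)=o(N)$.
\item The sum of the centered increments of the unused observations. Its norm is $O(\ell)$.
\item The sum of the centered increments of experiments outside $\cU_0$, stopped after $\lfloor KN^{2/3}\rfloor$ such experiments. It is a martingale with second moment $O(N^{2/3})$.
\item The closing vector times $\sqrt{N'}$, set to zero if the closing mass exceeds $2N^{-1/4}$. Its second moment is $O(N^{3/4})$.
\end{enumerate}
So $\E[1_E|W_N-\sqrt{N'}G|^2]=o(N)$. On $E$, Lemma \ref{lp} gives $h(W_N)\le x\sqrt N$. Since $N'/N\to1$, we conclude that
\[
\Py[E]\le\Py[h(G)\le x']+o(1)\le F(x')+o(1).
\]
Finally, $\Py[\|W_N\|_\infty>N^{2/3}]\to0$ by Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{lbthm}}
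Let $(f,g)$ be feasible for \eqref{opt1} and let $i\in\cH_0$. By Lemma \ref{sublb}, we may apply Lemma \ref{link} with $\eta=\epsilon_N=e^{-L}$. This gives
\[
\phi_N(i)\ge\exp\Big(-ND^*(i)+\sqrt{2NV^*(i)L}-KR_N-L\Big)\min_j\rho_1(j).
\]
Since $2\le L\le R_N$, both $e^{-L}$ and the prior factor can be absorbed by enlarging $K$. Multiply by $1-\rho_1(i)$ and sum over $i$. \hfill$\square$

\subsection{Proof of Theorem \ref{ubthm}}\label{proof2}
Write $\pi_N^i$ for the value of \eqref{opt2} under hypothesis $i$. We combine the solutions of these sub-problems, in a form that will also serve for Theorem \ref{fixthm}. Let $0<\eta\le1/2$ and $n_0:=\lceil K_0\log(1/\eta)\rceil$, where the constant $K_0$ is chosen below. Suppose that $n_0<N$ and that the thresholds $\theta_i$ satisfy
\begin{equation}\label{eq:need}
\pi^i_{N-n_0}(\theta_i)\le\epsilon_N-\eta\qquad\text{for all }i\in\cH_0.
\end{equation}

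\subsubsection{Experiment selection strategy}
Draw the first $n_0$ experiments independently and uniformly, and let $\Lambda(j):=\prod_{n\le n_0}p_j^{U_n}(Y_n)$. Call $i$ the \emph{candidate} if $\Lambda(i)>\Lambda(j)$ for all $j\ne i$ and $\Lambda(j)=0$ for all $j\notin\tH_i\cup\{i\}$. There is at most one candidate. If it is some $i\in\cH_0$, start afresh with a strategy that attains $\pi^i_{N-n_0}(\theta_i)$. Otherwise act arbitrarily.

\subsubsection{Inference strategy}
A candidate outside $\cH_0$ is declared true. A candidate $i\in\cH_0$ is declared true if the last $N-n_0$ observations are possible under $i$ and their shortfall is at most $\theta_i$. In all other cases the agent abstains.

\begin{proof}
For $j\in\tH_i$, Markov's inequality for $\sqrt{\Lambda(j)/\Lambda(i)}$ gives
\[
\Py_i[\Lambda(j)\ge\Lambda(i)]\le\Big(\frac1{|\cU|}\sum_{u,y}\sqrt{p_i^u(y)p_j^u(y)}\Big)^{n_0},
\]
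and the base is less than $1$ by Assumption \ref{ident}. For any other $j\ne i$, some pair $(u,y)$ has $p_i^u(y)>0=p_j^u(y)$, so $\Py_i[\Lambda(j)>0]$ also decays geometrically in $n_0$. We can thus choose $K_0$ so that the true hypothesis is the candidate with probability at least $1-\eta$. By \eqref{eq:need}, $\psi_N(i)\le\epsilon_N$ for all $i$.

Under $j\notin\tH_i\cup\{i\}$ we have $\Lambda(j)>0$ almost surely, so $i$ is not declared. In particular, $\phi_N(i)=0$ for $i\notin\cH_0$. Under $j\in\tH_i$, each second-phase history that leads to declaring $i$ is at most $e^{\theta_i-(N-n_0)D^*(i)}$ times as likely as under $i$. Summing over these histories bounds $\phi_N(i)$, and we obtain
\begin{equation}\label{eq:combine}
\gamma_N^*\le\sum_{i\in\cH_0}(1-\rho_1(i))\exp\big(-(N-n_0)D^*(i)+\theta_i\big).
\end{equation}

Now take $\eta=e^{-L}/2$. Then $n_0\le KL\le N/2$ if $K_2$ is large. Apply Lemma \ref{subub} with horizon $N-n_0$. Its threshold increases with the horizon when $L$ is fixed, so \eqref{eq:need} holds with $\theta_i=\sqrt{2NV^*(i)L}+KR_N(i)$. Since $n_0D^*(i)\le KL\le KR_N(i)$, the theorem follows from \eqref{eq:combine}.
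\end{proof}

\subsection{Proof of Theorem \ref{fixthm}}
Fix $\delta>0$. By Lemmas \ref{strict} and \ref{limit}, there is an $\eta\in(0,1/2]$ such that, for all $i\in\cH_0$ and all large $n$,
\[
\pi_n^i\big((q_i(\epsilon)-\delta)\sqrt n\big)\ge\epsilon+\eta,\qquad
\pi_n^i\big((q_i(\epsilon)+\delta)\sqrt n\big)\le\epsilon-\eta.
\]
Use the first inequality in Lemma \ref{link} with $n=N$, and the second in \eqref{eq:need} and \eqref{eq:combine} with $n=N-n_0$. Here $\eta$ and $n_0$ do not depend on $N$, so
\[
\Big|\log\gamma_N^*-\max_{i\in\cH_0}\big(-ND^*(i)+\sqrt N q_i(\epsilon)\big)\Big|\le\delta\sqrt N+O(1).
\]
For large $N$ the maximum is attained in $\cH^*$. As $\delta$ is arbitrary, the expansion follows.

For any design and any real vector $z$, the process
\[
\exp\sum_{l'\le l}\Big(\sqrt{-1}\,z\cdot G_{l'}+\tfrac12z^\top\Sigma_i(\tau_{l'})z\Big)
\]
is a bounded martingale in $l$ with mean $1$. If $\cA_i=\{\alpha\}$, then $\sum_l\tau_l=\alpha$, so $G$ has the characteristic function of $\mathcal N(0,\Sigma_i(\alpha))$. If also $\cB_i=\{\beta\}$, then $h_i(G)=\beta\cdot G\sim\mathcal N(0,V^*(i))$. \hfill$\square$

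\section{Discussion on Strategy Design}\label{discussion}
The strategy behind Theorem \ref{ubthm} has three phases. It explores for $O(L)$ steps. It then switches among the vertices of $\cA_i$ so as to limit the variance along the leading mixtures in \eqref{eq:potential}. In the last $O(\sqrt{NL})$ steps, it rebalances the evidence against the alternatives. Two examples show what the last two phases gain.

Consider first $m\ge2$ components. Hypothesis $i$ says that all are normal, alternative $u$ says that only component $u$ is anomalous, and experiment $u$ probes component $u$. Under $i$, experiment $u$ has a single nonzero log-likelihood ratio, with mean $D_u\in(0,\infty)$ and variance $\sigma_u^2>0$. The game has the unique solution $\alpha(u)=\beta(u)=D^*(i)/D_u$, and
\[
D^*(i)=\Big(\sum_u\frac1{D_u}\Big)^{-1},\qquad V^*(i)=D^*(i)^3\sum_u\frac{\sigma_u^2}{D_u^3}.
\]
For identical components this is $\sigma^2/m^2$, in agreement with \cite{knm20}. For unequal components, \cite{knm20} gives only the exponent. Now suppose that the components are identical and that experiments are drawn independently from $\alpha$, as in the verification strategy of \cite{knm19}. This amounts to a model with one experiment and observation $(U,Y)$. By \eqref{eq:V}, its dispersion is $\sigma^2/m+(m-1)D^2/m^2$. Its second-order loss in verifying $i$ therefore exceeds the optimal loss by a factor greater than $\sqrt m$.

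The second example shows that the order of max and min in \eqref{eq:V} matters. Take two experiments and two alternatives. Each observation is a pair of independent symbols, and alternative $j$ changes only the law of the $j$-th symbol. Suppose that all four divergences $D(p_i^u\|p_j^u)$ are equal, and that $\Sigma_i^1=\operatorname{diag}(v,v')$ and $\Sigma_i^2=\operatorname{diag}(v',v)$ with $v'>3v$. Then $\cA_i$ and $\cB_i$ are full simplices. For $\beta=(t,1-t)$ with $t\ge1/2$, the inner minimum in \eqref{eq:V} is the convex function $vt^2+v'(1-t)^2$. By symmetry,
\[
V^*(i)=\frac{v+v'}4,\qquad\text{whereas}\qquad
\min_{\alpha\in\cA_i}\max_{\beta\in\cB_i}\beta^\top\Sigma_i(\alpha)\beta=\frac{v+v'}2.
\]
Switching thus halves the dispersion of the best fixed distribution over experiments. Moreover, the maximum is attained at $\beta=(1/2,1/2)$, and $V^*(i)$ exceeds the dispersion $v$ of testing against either alternative alone. So mixtures of alternatives cannot be left out of \eqref{eq:V}.

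\section{Conclusions}\label{conc}
We determined the square-root correction to the optimal misclassification exponent in fixed-horizon active testing with abstention. For subexponentially vanishing $\epsilon_N$, it is governed by the max-min variance \eqref{eq:V}. For constant $\epsilon_N$, it is governed by a Gaussian allocation problem, which we solved explicitly when the optimal distribution over experiments is unique. We have not found a closed form for that problem in general. When $V^*=0$, the coefficient in \eqref{eq:intro} vanishes, and we have bounded the next term without identifying its exact order.

\end{document}
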